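\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\left<#1\right>}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Bounding the apparent correlation time of a process driven by Ornstein-Uhlenbeck noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The correlation time $\theta$ of the Ornstein-Uhlenbeck noise that drives a scalar process $X(t)$ can be estimated from
the lag at which the increments of $X$ turn from ballistic to diffusive. Lehle and Peinke derived such an estimate for
slowly varying drift and noise amplitude. We determine how much of it survives without this assumption.
For every stationary system with smooth coefficients, positive noise amplitude, finite variance and finite velocity
flatness $\F$, the correlation time of the velocity is at most $\theta\,(\sqrt{\ln\ln(e\F)}+7)^2$. Examples show that
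the leading term $\theta\ln\ln\F$ is optimal as $\F\to\infty$, including its constant.
We also construct, for $\theta\to0$, systems with finely structured coefficients whose mean-square increments and binned
conditional moments have, to leading order, the form predicted for a wrong correlation time $K\theta$.
Every fixed $K>0$ is possible, and so is every diverging $K=o(\ln\ln(1/\theta))$. Growth faster than $\ln\ln(1/\theta)$
is impossible if the flatness is bounded by a power of $1/\theta$.
\end{abstract}

\maketitle

\section{Introduction}

\noindent A common model for a scalar quantity under a correlated random force is
\begin{eqnarray}\label{model}
\dot X = f(X)+g(X)\,\eta(t),\qquad \dot\eta=-\frac1\theta\,\eta+\frac1\theta\,\xi(t),
\end{eqnarray}
where $\xi$ is Gaussian white noise of unit strength and $\theta>0$ is the correlation time of the force \cite{haenggi}.
Usually only $X$ is measured. Lehle and Peinke \cite{lp} showed how $f$, $g$ and $\theta$ can then be estimated from the
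increments $\Delta X(\tau):=X(\tau)-X(0)$ of the stationary process, which extends the direct estimation method for white
noise \cite{friedrich}. The leading terms of their expansion for the conditional mean $M^{(1)}$, the conditional variance
$M^{(2)}$ and the mean square $S$ of the increments are
\begin{eqnarray}\label{leading}
M^{(k)}(\tau,x)\approx D^{(k)}(x)\,r_1(\tau,\theta),\qquad S(\tau)\approx\av{g^2}r_1(\tau,\theta),
\end{eqnarray}
with $D^{(1)}=f+gg'/2$, $D^{(2)}=g^2$ and
\begin{eqnarray}
r_1(\tau,\theta):=\tau-\theta\,(1-e^{-\tau/\theta}).
\end{eqnarray}
The function $r_1$ changes from quadratic to linear growth at $\tau\approx\theta$. The first step of their method reads
$\theta$ off this crossover in $S$, and the estimates of $f$ and $g$ are built on the result.

Two assumptions enter the expansion. The time $\theta$ is small compared to the global time-scale of $X$. In addition,
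the coefficients of the stochastic Taylor series, which contain the derivatives of $f$ and $g$, are of order one on that
time-scale. The second assumption concerns the very functions that are unknown, and it is not removed by carrying the
expansion to higher order. One may therefore ask what the crossover tells about $\theta$ without it.

Later work has mainly addressed the first assumption. Willers and Kamps \cite{willers} and Dieball {\em et al.}
\cite{dieball} use consecutive increments to treat correlation times that are not small, provided that the sampling
resolves the dynamics. It is also noted in \cite{willers} that a linear system is unchanged, up to its amplitude, when
$\theta$ and the relaxation time are exchanged. Pavliotis, Reich and Zanoni \cite{pavliotis} prove that filtered data
yield the drift parameters of a fixed model in the white-noise limit. We are not aware of an earlier result that relates
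the crossover to $\theta$ uniformly in $f$ and $g$.

Such a relation is derived here. We measure the crossover by the correlation time $\Theta$ of the velocity $\dot X$, and
denote the flatness of the velocity by $\F$. Among all stationary systems with smooth coefficients, $g>0$ and finite
variance, we find
\begin{eqnarray}\label{main}
\sup_{\F\le\F_{\max}}\frac{\Theta}{\theta}=\big(1+o(1)\big)\ln\ln\F_{\max},\qquad \F_{\max}\to\infty.
\end{eqnarray}
The crossover and the flatness thus always provide a lower bound for $\theta$. The crossover alone provides none, and
it provides no upper bound either, even when $\theta$ is far below the global time-scale. For every $K>0$ we construct
systems that converge to a prescribed diffusion process as $\theta\to0$ and satisfy Eq.~(\ref{leading}), on a given set
of bins, with $K\theta$ in place of $\theta$.

The upper bound on $\Theta$ uses the resolvent of the generator, as in \cite{kipnis}, and the fact that
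Eq.~(\ref{model}) preserves the order of initial conditions. Order preservation was used by Daley \cite{daley} to study
autocovariances of Markov chains. Our central step is a Poincar\'e-type inequality for the hidden force at fixed $X$.
Its proof borrows the use of a Lyapunov function from \cite{bakry}, and it becomes independent of $f$ and $g$ because it
is restricted to monotone functions. The examples exploit that escape under persistent noise is controlled by the
largest force rather than by the height of a barrier, see \cite{woillez} and the references there.

Section~\ref{sec_def} defines $\Theta$. The inequality for monotone functions is derived in Sec.~\ref{sec_mono} and
applied in Sec.~\ref{sec_upper}. Section~\ref{sec_gates} introduces a family of examples, which completes the proof of
Eq.~(\ref{main}) in Sec.~\ref{sec_sharp} and produces the misleading moments in Sec.~\ref{sec_moments}. Consequences for
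the estimation of $\theta$ are drawn in Sec.~\ref{sec_est}. Auxiliary proofs are collected in the appendices.

\section{Apparent correlation time}
\label{sec_def}

\noindent We call a system {\em admissible} if $f,g\in C^\infty(\mathbb R)$, $g>0$, the solutions of Eq.~(\ref{model})
exist for all times, and $(X,\eta)$ has a stationary distribution with $\av{X^2}<\infty$. No bounds on derivatives are
imposed, and $\theta$ need not be small. Angular brackets denote stationary averages, and $\|\cdot\|$ denotes the root
mean square.

The velocity at the time resolution $\tau_0\ge0$ is
\begin{eqnarray}
U(t):=\frac{X(t+\tau_0)-X(t)}{\tau_0},
\end{eqnarray}
which is read as $\dot X(t)$ for $\tau_0=0$. Assuming $0<\av{U^4}<\infty$, we define the flatness and the
{\em apparent correlation time} by
\begin{eqnarray}\label{def_Theta}
\F(\tau_0):=\frac{\av{U^4}}{\av{U^2}^2},\qquad
\Theta(\tau_0):=\sup_{\lambda>0}\int_0^\infty e^{-\lambda t}\,\frac{\av{U(0)U(t)}}{\av{U^2}}\,dt.
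\end{eqnarray}
Equation~(\ref{main}) refers to $\tau_0=0$. The damping factor is needed because the Green-Kubo integral of a confined
process vanishes. For example, $f=-ax$ and $g=1$ give $\F(0)=3$ and $\Theta(0)=\theta/(1+\sqrt{a\theta})^2$, which is
close to $\theta$ for $a\theta\ll1$.

The connection with Eq.~(\ref{leading}) follows from $S''(\tau)=2\langle\dot X(0)\dot X(\tau)\rangle$, which gives
\begin{eqnarray}\label{Theta_S}
\Theta(0)=\sup_{\lambda>0}\frac{\lambda^2}{2\langle\dot X^2\rangle}\int_0^\infty e^{-\lambda\tau}S(\tau)\,d\tau.
\end{eqnarray}
Suppose that, along some family of systems, $S(\tau)=(1+o(1))\,C\,r_1(\tau,\theta')$ uniformly for
$0<\tau\le\tau_{\max}$, where $\tau_{\max}/\theta'\to\infty$. Then $\langle\dot X^2\rangle=(1+o(1))\,C/(2\theta')$.
Choosing $\lambda=(\theta'\tau_{\max})^{-1/2}$ and using $S\ge0$ for larger lags, one obtains
\begin{eqnarray}\label{fit_Theta}
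\theta'\le\big(1+o(1)\big)\,\Theta(0).
\end{eqnarray}
A bound on $\Theta(0)$ thus limits every correlation time that fits $S$ in this sense.

Unless stated otherwise, time is from now on measured in units of $\theta$, and the force is normalized as
$Y:=\sqrt{2\theta}\,\eta$. After absorbing constants into $f$ and $g$, the system and its generator read
\begin{eqnarray}\label{scaled}
\dot X=v(X,Y),\qquad dY=-Y\,dt+\sqrt2\,dW,\qquad L=v\,\p_x-y\,\p_y+\p_y^2,
\end{eqnarray}
where $v(x,y):=f(x)+g(x)y$ and $W$ is a Wiener process. The stationary $Y$ is a standard Gaussian variable. The
transition semigroup is denoted by $P_t$. The stationary process is ergodic, and a smooth function $\varphi$ in the
$L^2$-domain of $L$ satisfies (see Appendix~\ref{app_reg})
\begin{eqnarray}\label{energy}
\|\p_y\varphi\|^2=-\av{\varphi\,L\varphi}.
\end{eqnarray}

\section{Monotone functions}
\label{sec_mono}

\noindent Let $h(x,y)$ be smooth and nondecreasing in both arguments. We want to know how well $h$ is approximated by a
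function of $x$ alone, and write
\begin{eqnarray}
k(x):=h(x,0),\qquad R(x,y):=h(x,y)-k(x).
\end{eqnarray}
The remainder $R$ will be measured with the weight $\omega(y):=(1+y^2/y_*^2)^{-1}$, where $y_*>0$ is arbitrary. Let
$\psi$ be the even function with $\psi(0)=0$ and
\begin{eqnarray}
\psi'(y)=e^{y^2/2}\int_y^\infty\omega(s)\,e^{-s^2/2}\,ds,\qquad y>0.
\end{eqnarray}
It solves $L\psi=-\omega$ for $y\ne0$. As $\omega$ decreases with $|y|$, the usual bounds for the Gaussian tail give
$|\psi'|\le\omega\min(\sqrt{\pi/2},1/|y|)$. Consequently
\begin{eqnarray}\label{Psi}
|\psi'|\le\sqrt{\pi\omega/2},\qquad 0\le\psi\le\Psi:=\sqrt{\pi/2}+\frac12\ln(1+y_*^2).
\end{eqnarray}

Assume first that $h$ is bounded, $\p_yh$ is square integrable and $Lh$ is integrable. Although $\psi$ has a kink at
$y=0$, the product $\psi R^2$ is twice continuously differentiable, because $R$ vanishes there. One finds
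\begin{eqnarray}\label{LG}
L(\psi R^2)=\Xi-2k'\,v\,\psi R,\qquad
\Xi:=-\omega R^2+4\psi'R\,\p_yh+2\psi\,(\p_yh)^2+2\psi R\,Lh.
\end{eqnarray}
The term $k'v\psi R$ contains the unknown coefficients, and we have no control of its size. Up to a time derivative,
however, it has a definite sign. The function $\psi R$ is nondecreasing in $y$, since $R$ has the sign of $y$ and both
$\psi$ and $|R|$ grow with $|y|$. The velocity $v$ has the sign of $y-y_0(x)$, where $y_0:=-f/g$. Defining $N(x)$ by
$N'(x)=2k'(x)\,(\psi R)(x,y_0(x))$ and using $k'\ge0$, we obtain
\begin{eqnarray}\label{sign}
L(\psi R^2+N)=\Xi-2k'v\,\big[(\psi R)(x,y)-(\psi R)(x,y_0(x))\big]\le\Xi.
\end{eqnarray}
The addition of $N$ is a pathwise use of the zero-flux relation $\av{Y|x}=y_0(x)$ of \cite{lp}.

Now apply It\^o's formula to $\psi R^2+N$ on $[0,T]$ and divide by $T$. One continuous derivative of $N$ suffices, since
$X$ is differentiable. The boundary terms tend to zero in probability by stationarity. So does the stochastic integral,
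because $\p_y(\psi R^2)$ is square integrable. Equation~(\ref{sign}) and the ergodic theorem then give $\av\Xi\ge0$.
With the abbreviations
\begin{eqnarray}
\varrho:=\|\omega^{1/2}R\|,\qquad w:=\|\p_yh\|,\qquad Q:=\|\omega^{-1/2}Lh\|,
\end{eqnarray}
Eq.~(\ref{Psi}) and the Cauchy-Schwarz inequality turn this into
\begin{eqnarray}\label{bounded}
\varrho^2\le2\sqrt{2\pi}\,\varrho w+2\Psi\big(w^2+\av{|R\,Lh|}\big).
\end{eqnarray}

If $h$ is unbounded but $w$ and $Q$ are finite, we apply Eq.~(\ref{bounded}) to $h_n:=\Gamma_n(h)$ with
$\Gamma_n(s):=n\tanh(s/n)$. The corresponding remainders $R_n$ satisfy $|R_n|\le2n$ and $|R_n|\uparrow|R|$. Moreover,
$|\p_yh_n|\le|\p_yh|$ and $Lh_n=\Gamma_n'(h)Lh+\Gamma_n''(h)(\p_yh)^2$. The factor $R_n\Gamma_n''(h)$ is bounded
uniformly in $n$ and tends to zero pointwise. By dominated convergence, $\av{|R_nLh_n|}\le\varrho_nQ+o(1)$, where
$\varrho_n:=\|\omega^{1/2}R_n\|$. The $\varrho_n$ are therefore bounded, and monotone convergence gives the following
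result.

\begin{lemma}\label{lem}
Consider an admissible system and a smooth function $h$ that is nondecreasing in both arguments. If $w$ and $Q$ are
finite, then $\varrho$ is finite and
\begin{eqnarray}\label{poincare}
\varrho^2\le2\sqrt{2\pi}\,\varrho w+2\Psi\,(w^2+\varrho Q).
\end{eqnarray}
\end{lemma}

\section{Upper bound}
\label{sec_upper}

\noindent We fix $\tau_0\ge0$ and $\lambda>0$, and scale $X$ such that $\av{U^2}=1$. The integral in
Eq.~(\ref{def_Theta}) is denoted by $I$, and we put $\ell:=\ln\ln(e\F(\tau_0))\ge0$ and $c:=\sqrt{\tau_0/2}$. Consider
the following functions of the initial state $(x,y)$,
\begin{eqnarray}\label{def_h}
\bar x:=\frac1{\tau_0}\int_0^{\tau_0}P_tx\,dt,\qquad \bar v:=L\bar x=\av{U(0)|x,y},\qquad
u:=\int_0^\infty e^{-\lambda t}P_t\bar v\,dt,\qquad h:=\bar x+u,
\end{eqnarray}
where $\bar x=x$ and $\bar v=v$ for $\tau_0=0$. They are smooth and square integrable, and
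\begin{eqnarray}\label{xbar}
-\av{\bar x\bar v}=\|\p_y\bar x\|^2\le c^2
\end{eqnarray}
(see Appendix~\ref{app_reg}). From $Lu=\lambda u-\bar v$ it follows that
\begin{eqnarray}
Lh=\lambda u,\qquad h=\lambda\int_0^\infty e^{-\lambda t}P_t\bar x\,dt.
\end{eqnarray}
Thus $h$ is an average of future values of $X$. For a fixed realization of $W$, a larger $Y(0)$ gives a larger $Y(t)$.
Since $g>0$, the comparison principle for scalar differential equations shows that $X(t)$ is nondecreasing in both $X(0)$
and $Y(0)$. Hence $h$ is nondecreasing in both arguments.

We first bound $I_0:=\av{\bar vu}$, which equals $I$ for $\tau_0=0$. This requires estimates for the three quantities
$w$, $Q$ and $\varrho$ of Lemma~\ref{lem}.

To estimate $w$, let $m:=\lambda\|u\|\le1$. Equation~(\ref{energy}) gives $I_0=\|\p_yu\|^2+m\|u\|$. Because
$I_0\le\|u\|$, this implies $\|\p_yu\|^2\le(1-m)I_0$. Together with Eq.~(\ref{xbar}),
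\begin{eqnarray}\label{est_w}
w^2\le\Big(\sqrt{(1-m)I_0}+c\Big)^2\le E^2-mI_0,\qquad E:=\sqrt{I_0}+c.
\end{eqnarray}

The estimate of $Q$ is the place where the flatness enters. Jensen's inequality for the probability measure with density
$U(t)^2$, followed by the Cauchy-Schwarz inequality, yields
\begin{eqnarray}
\exp\Big(\frac18\av{U(t)^2Y(0)^2}\Big)\le\big<U(t)^2e^{Y(0)^2/8}\big>\le\big(\sqrt2\,\F(\tau_0)\big)^{1/2}.
\end{eqnarray}
Therefore $\av{U(t)^2Y(0)^2}\le4e^\ell$ for all $t\ge0$. Since $\lambda u$ is a conditional average of the values $U(t)$,
we also have $\av{(\lambda u)^2Y^2}\le4e^\ell$. With $\alpha:=2e^{\ell/2}/y_*$, this means
\begin{eqnarray}\label{est_Q}
\|\omega(Y(0))^{-1/2}U(0)\|\le\sqrt{1+\alpha^2},\qquad Q\le\sqrt{m^2+\alpha^2}\le m+\alpha.
\end{eqnarray}

For $\varrho$ we need a lower bound. Every bounded, continuous, nondecreasing function $k_n$ satisfies
$\av{U(0)\,k_n(X(0))}\le0$. Indeed, its primitive is convex, so $k_n(X(0))\,\Delta X(\tau_0)$ is at most the increment of
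the primitive, which has mean zero. The case $\tau_0=0$ follows by a limit. We apply this to $k_n=\Gamma_n(k)$ and obtain
$\av{U(0)h_n}\le\av{U(0)R_n}\le\varrho\sqrt{1+\alpha^2}$. Letting $n\to\infty$ and using Eq.~(\ref{xbar}),
\begin{eqnarray}\label{est_rho}
I_0=\av{\bar vh}-\av{\bar v\bar x}\le\varrho\sqrt{1+\alpha^2}+c^2.
\end{eqnarray}

Inserting Eqs.~(\ref{est_w}) and (\ref{est_Q}) into Eq.~(\ref{poincare}) leads to
\begin{eqnarray}
\varrho^2\le2\sqrt{2\pi}\,\varrho E+2\Psi\big[E^2-mI_0+(m+\alpha)\varrho\big].
\end{eqnarray}
The right-hand side is affine in $\varrho$ and nonnegative at $\varrho=0$. The inequality therefore remains true when
$\varrho$ is replaced by any number in $[0,\varrho]$. If $I_0>c^2$, Eq.~(\ref{est_rho}) allows us to take the number
$\tilde\varrho:=(I_0-c^2)/\sqrt{1+\alpha^2}$. As $\tilde\varrho\le I_0\le E^2$, the square bracket is then at most
$(1+\alpha)E^2$. Solving the quadratic inequality and using $I_0-c^2=E(\sqrt{I_0}-c)$, we arrive at
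\begin{eqnarray}\label{kappa}
\sqrt{I_0}\le c+\kappa\sqrt{1+\alpha^2},\qquad \kappa:=\sqrt{2\pi}+\sqrt{2\pi+2\Psi(1+\alpha)}.
\end{eqnarray}
This holds trivially for $I_0\le c^2$ as well.

It remains to choose the weight. We take $\alpha=1/(4+4\ell)$, i.e., $y_*^2=64e^\ell(1+\ell)^2$. Equation~(\ref{Psi})
then gives $2\Psi\le6.7+\ell+2\ln(1+\ell)$, and so $2\Psi\alpha\le1.7$. With $\ln(1+\ell)\le\sqrt\ell$, the last radicand
in Eq.~(\ref{kappa}) is at most $(\sqrt\ell+4)^2$. Thus $\kappa\le\sqrt\ell+6.6$ and $\kappa\alpha^2/2\le0.3$, which
leaves
\begin{eqnarray}
\sqrt{I_0}\le\sqrt\ell+7+c.
\end{eqnarray}

Finally, we pass from $I_0$ to $I$. The interval $[0,\tau_0]$ contributes at most $\tau_0$ to $I$. By the Markov
property, the rest equals $e^{-\lambda\tau_0}\av{U(0)\,u_{\tau_0}}$, where a subscript indicates the time at which a
function of the state is evaluated. It\^o's formula gives
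\begin{eqnarray}
e^{-\lambda\tau_0}u_{\tau_0}=u_0-\int_0^{\tau_0}e^{-\lambda t}\bar v_t\,dt
+\sqrt2\int_0^{\tau_0}e^{-\lambda t}(\p_yu)_t\,dW.
\end{eqnarray}
Since $\|\bar v\|\le1$ and $\|\p_yu\|^2\le I_0$, it follows that
$I\le I_0+2\tau_0+\sqrt{2\tau_0I_0}\le(\sqrt{I_0}+\sqrt{2\tau_0})^2$. None of the resulting bounds depends on $\lambda$.
In the original units, we have proved the following.

\begin{theorem}\label{thm_upper}
For every admissible system and every $\tau_0\ge0$ with finite flatness,
\begin{eqnarray}\label{upper}
\sqrt{\Theta(\tau_0)}\le\sqrt\theta\,\Big[\sqrt{\ln\ln\big(e\F(\tau_0)\big)}+7\Big]+3\sqrt{\tau_0}.
\end{eqnarray}
\end{theorem}

\noindent The constants $7$ and $3$ have not been optimized. As they stand, they give $\Theta(0)<77\,\theta$ whenever
$\F(0)\le10^8$.

\section{Gates and ramps}
\label{sec_gates}

\noindent All our examples are monotone functions of a process with additive noise,
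\begin{eqnarray}
\dot Z=F(Z)+Y.
\end{eqnarray}
The force $F$ holds $Z$ in a narrow well until $|Y|$ reaches a high level close to $b$. Such events occur at a rate of
roughly $e^{-b^2/2}$. After each of them, $Y$ decays almost deterministically for a time $\ln b$. The relation between
this time and this rate is the origin of the iterated logarithm.

We fix $\beta\in(0,1]$ and a birth-death chain on $\{1,\ldots,n\}$, $n\ge2$, that jumps from $i$ to $i\pm1$ at the rate
$q_i^\pm$. These rates are positive except for $q_1^-=q_n^+=0$. We write $q_i:=q_i^++q_i^-$, denote the stationary
probabilities by $p_i$, and put $J_i:=p_iq_i^+=p_{i+1}q_{i+1}^-$. Limits refer to $b\to\infty$ with these data fixed. The
symbol $O(b^{-\infty})$ stands for a quantity that decays faster than every power of $b$.

A {\em loop} is a piece of the path of $Y$ that leads from $0$ to $\pm1$ and back to $0$. Let $m_0$ be its mean duration.
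In terms of the scale function $s(y):=\int_0^ye^{t^2/2}dt$, loops that reach a level $y>1$ occur at the rate
$\nu(y):=s(1)/[2m_0s(y)]$. We set
\begin{eqnarray}
\nu:=\nu(b),\qquad \delta:=\ln^2b,\qquad a:=\frac b{1+\beta}-\delta,
\end{eqnarray}
and define thresholds $b_i^\pm$ by $\nu(b_i^\pm)=\nu q_i^\pm$. Then $\ln(1/\nu)\sim b^2/2$ and $b_i^\pm=b+O(1/b)$, except
for $b_1^-=b_n^+=\infty$.

The $z$-axis is divided into $n$ {\em gates} and $n-1$ {\em ramps}, with ramp $i$ lying between gates $i$ and $i+1$. We
choose a smooth function $F$ as follows.
\begin{itemize}
\item[1)] Ramp $i$ is an interval $[z_i-a,z_i+a]$, on which $F(z)=\beta(z-z_i)$.
\item[2)] For $1<i<n$, gate $i$ has a small width $\eps$. From left to right, $F$ rises from $\beta a$ to $b_i^-$, falls
to $-b_i^+$, and rises to $-\beta a$.
\item[3)] Gate $1$ is a half-line, on which $F$ falls from $+\infty$ to $-b_1^+$ and then rises to $-\beta a$. At a
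distance $l\ge\eps$ from the ramp, $F=l^2/\eps^3$. Gate $n$ is built in the mirrored way, with the threshold $b_n^-$.
\end{itemize}
The closed interval on which $F$ falls is called the {\em well} of the gate. The width $\eps=\eps(b)\le1$ is specified in
Appendix~\ref{app_flights}. The Lyapunov functions $(z^2+y^2)^j$ show that $(Z,Y)$ does not explode and has a stationary
distribution with finite moments of all orders.

The system is {\em at rest} when $Y=0$ and $Z$ lies in a well. Starting at rest in well $i$, the process $Z$ cannot leave
the well before $Y$ reaches $b_i^+$ or $-b_i^-$. The time up to this moment is a {\em waiting period}. The time from this
moment until the system is next at rest is a {\em flight}, directed to the right or to the left, respectively.

If $Z$ enters a ramp from the left at $t=0$ and $Y(t)=be^{-t}$, then $Z-z_i$ follows
\begin{eqnarray}\label{zeta}
\zeta(t):=\delta e^{\beta t}-\frac b{1+\beta}\,e^{-t},\qquad \zeta'=\beta\zeta+be^{-t}>0.
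\end{eqnarray}
This defines a speed profile $V$ by $V(\zeta(t)):=\zeta'(t)$. The center of the ramp is passed at the time
\begin{eqnarray}\label{t0}
t_0=\frac1{1+\beta}\ln\frac{b}{(1+\beta)\delta}\sim\frac{\ln b}{1+\beta}.
\end{eqnarray}
A flight in the direction $\pm$ is called {\em regular} if it lasts at most $2b$ and has the following form: $Z$ leaves
its gate, crosses the adjacent ramp $i$ once with the velocity
\begin{eqnarray}\label{regular}
\dot Z=\pm\big[1+O(1/\ln b)\big]\,V\big(\pm(Z-z_i)\big),
\end{eqnarray}
and then stays in the next gate. The constant in the error term depends only on $\beta$.

Appendices~\ref{app_flights} and \ref{app_averages} show that flights are regular with probability $1-O(b^{-\infty})$,
and that regular flights cross ramp $i$ in each direction at the rate $\nu\,(J_i+o(1))$. They also show that the index of
the well in which the system was last at rest converges in law, as a function of $\nu t$, to the stationary birth-death
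chain.

Now let $X=\phi(Z)$, where $\phi$ is smooth, nondecreasing and constant on each gate, and $\phi'$ is bounded by a power
of $b$. Let $\gamma(t)$ be the path of $X$ during a regular flight, continued by constants to all times. For a functional
$G$ of this path, let $[\![G]\!]$ denote its sum over all regular flights per unit time. In other words, the mean of $G$
for a given ramp and direction is multiplied by the corresponding rate, and the products are added. Stationary averages
then reduce to single flights (see Appendix~\ref{app_averages}),
\begin{subequations}\label{single}
\begin{eqnarray}
\langle\dot X^k\rangle&=&\Big[\!\!\Big[\int\dot\gamma^k\,dt\Big]\!\!\Big]+\nu\,O(b^{-\infty}),\qquad k=2,4,
\label{single_v}\\
\av{\Phi\big(X(0),X(\tau)\big)}&=&\Big[\!\!\Big[\int\Phi\big(\gamma(t),\gamma(t+\tau)\big)\,dt\Big]\!\!\Big]
+\nu\sup|\Phi|\times\begin{cases}O(b^{-\infty}),&\tau\le b,\\ o(\tau),&b\le\tau\le\tau_1.\end{cases}
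\label{single_inc}
\end{eqnarray}
\end{subequations}
Here $\Phi$ is any measurable function with $\Phi(x,x)=0$, and its supremum is taken over the range of $X$. The errors
are uniform in $\tau$ for any given $\tau_1=o(1/\nu)$.

Since $\phi$ is not invertible, a last modification is needed. For $\mu>0$, the map $\phi_\mu(z):=\phi(z)+\mu z$ is a
diffeomorphism, and $\phi_\mu(Z)$ solves the admissible system with
\begin{eqnarray}\label{mu}
g=\phi_\mu'\circ\phi_\mu^{-1},\qquad f=(\phi_\mu'F)\circ\phi_\mu^{-1}.
\end{eqnarray}
For fixed $b$ and $\mu\to0$, this process and its velocity converge in fourth mean to $\phi(Z)$ and its velocity. The
mean-square increments converge uniformly in $\tau$. So do the moments conditioned on a bin, provided that the bin has
positive probability and its edges have probability zero. We may therefore calculate with $\mu=0$ and choose $\mu$
sufficiently small afterwards.

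\section{Sharpness of the bound}
\label{sec_sharp}

\noindent Two gates suffice to exhaust Eq.~(\ref{upper}). We take $n=2$, $q_1^+=q_2^-=1$ and $z_1=0$, so that $J_1=1/2$.
On the ramp we put
\begin{eqnarray}
\phi'(z)=\frac{\chi(z)}{V(z)+V(-z)},\qquad d:=\int_{-a}^a\frac{dz}{V(z)+V(-z)},
\end{eqnarray}
where $0\le\chi\le1$ is smooth, vanishes near $\pm a$, and equals one for $|z|\le a-1$. On the ramp $V\ge\beta\delta\ge1$,
so a factor $\chi$ or $\chi^2$ changes the integral $d$ by at most one.

To estimate $d$, consider $0\le t\le t_0$. Equation~(\ref{zeta}) gives $V(\zeta(t))\ge be^{-t}/(1+\beta)\ge|\zeta(t)|$.
The mirrored point $-\zeta(t)$ is passed after $t_0$, and so $V(-\zeta(t))\le\beta|\zeta(t)|+be^{-t_0}$. Hence
\begin{eqnarray}\label{d}
d=2\int_0^{t_0}\frac{dt}{1+V(-\zeta)/V(\zeta)}\ge\frac2{1+\beta}\int_0^{t_0}\frac{dt}{1+e^{t-t_0}}
\ge\frac{2(t_0-1)}{1+\beta}\sim\frac{2\ln b}{(1+\beta)^2}.
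\end{eqnarray}

By Eq.~(\ref{regular}), a regular flight has $\int\dot\gamma^2dt=(1+o(1))\int\phi'(z)^2V(\pm z)\,dz$. The sum of these
integrals over the two directions is $(1+o(1))\,d$. In addition, $|\dot\gamma|\le1+o(1)$. Equation~(\ref{single_v})
therefore yields, for large $b$,
\begin{eqnarray}
\langle\dot X^2\rangle=\big(1+o(1)\big)\frac{\nu d}2,\qquad
\F(0)\le\frac{1+o(1)}{\langle\dot X^2\rangle}<\frac1\nu.
\end{eqnarray}
Each regular flight moves $X$ by at least $d-1$ within a time $2b$. For $b^2\le\tau\le b^4$, Eq.~(\ref{single_inc}) thus
gives $S(\tau)\ge(1-o(1))\,\nu d^2\tau$. Choosing $\lambda=b^{-3}$ in Eq.~(\ref{Theta_S}), we find
$\Theta(0)\ge(1-o(1))\,d$.

For a given large $\F_{\max}$, we determine $b$ from $1/\nu=\F_{\max}$, which implies $2\ln b\sim\ln\ln\F_{\max}$. The
parameter $\beta$ in Eq.~(\ref{d}) can be taken as small as we like. Combined with Theorem~\ref{thm_upper}, this
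establishes Eq.~(\ref{main}).

\begin{theorem}\label{thm_sharp}
The supremum of $\Theta(0)/\theta$ over all admissible systems with $\F(0)\le\F_{\max}$ equals
$(1+o(1))\ln\ln\F_{\max}$ as $\F_{\max}\to\infty$.
\end{theorem}

\section{Conditional moments with a wrong correlation time}
\label{sec_moments}

\noindent The preceding example switches between two values and would hardly be mistaken for a diffusion process. We now
use many gates, and shape the flights such that the function $r_1$ itself is reproduced.

The following data are given in the original time units. The {\em reference process} is a non-exploding, stationary
solution of the Stratonovich equation $\dot X=f_0(X)+g_0(X)\xi$, with smooth $f_0$, smooth $g_0>0$, and a density $p_0$
for which $\av{x^2+g_0^2}_0<\infty$. The white-noise limit of the test system of \cite{lp} is an example. Its drift and
diffusion functions $D^{(1)}=f_0+g_0g_0'/2$ and $D^{(2)}=g_0^2$ obey
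\begin{eqnarray}\label{flux}
(p_0D^{(2)})'=2p_0D^{(1)}.
\end{eqnarray}
We also fix finitely many adjacent bins of equal width. For a bin $B$, the mean and variance of $\Delta X(\tau)$ given
$X(0)\in B$ are denoted by $M^{(1)}(\tau,B)$ and $M^{(2)}(\tau,B)$. Finally, $K$ and $\tau_{\max}$ are functions of
$\theta$ such that, as $\theta\to0$,
\begin{eqnarray}\label{range}
\frac1{\ln(1/\theta)}\le K=o\big(\ln\ln(1/\theta)\big),\qquad \tau_{\max}\to0.
\end{eqnarray}
The correlation time to be imitated is $\theta':=K\theta$. We put $\tau_{\min}:=\theta'/\ln(1/\theta)$ and may assume
$\tau_{\max}\ge2\tau_{\min}$.

We begin with the birth-death chain. Take a grid $x_1<\ldots<x_n$ of spacing $d$ such that every bin edge lies midway
between two neighboring points, and set
\begin{eqnarray}\label{chain}
p_i=\frac{p_0(x_i)}{\sum_jp_0(x_j)},\qquad J_i=\frac{(p_0D^{(2)})(x_i+d/2)}{2d},\qquad
q_i^+=\frac{J_i}{p_i},\qquad q_{i+1}^-=\frac{J_i}{p_{i+1}}.
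\end{eqnarray}
Up to the factor $d\sum_jp_0(x_j)$, this is the usual difference approximation, with reflecting ends, of the generator
$(2p_0)^{-1}\p_x\,p_0D^{(2)}\p_x$. Let first $d\to0$, and then let the covered interval grow. The stationary chain on the
grid then converges in law to the reference process \cite{stone}, and the Riemann sums below converge to their integrals.
We select a sequence of grids along which this happens and along which $\sum_ip_ix_i^2\to\av{x^2}_0$.

For the moment, one grid is kept fixed. We choose $\beta=1$ and determine $b$ from $\nu=\theta$, so that the rates of the
chain refer to the original time. In units of $\theta$, the lags of interest satisfy $b^{-4}\le\tau=o(1/\nu)$, the
function to be imitated is $\nu\,r_1(\tau,K)$, and $b^{-2}\le K=o(\ln b)$. The elementary bound
\begin{eqnarray}\label{r1_low}
r_1(s,1)\ge e^{-1}\min(s,s^2),
\end{eqnarray}
together with $r_1(\tau,K)=Kr_1(\tau/K,1)$, shows that the error in Eq.~(\ref{single_inc}) is $o(\nu\,r_1(\tau,K))$ for
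bounded $\Phi$, uniformly for these lags.

Next, we define $\phi$. For $\beta=1$ one has $\zeta(t)=\sqrt{2b\delta}\,\sinh(t-t_0)$, so $V$ is even. The coordinate
\begin{eqnarray}
\sigma:=\operatorname{arsinh}\frac{z-z_i}{\sqrt{2b\delta}}\in[-t_0,t_0]
\end{eqnarray}
satisfies $d\sigma/dz=1/V$, and thus serves as a clock for both directions: $\dot\sigma=\pm(1+o(1))$ on regular flights.
On ramp $i$ we set
\begin{eqnarray}
\phi=x_i+d\,H_i(\sigma/K),
\end{eqnarray}
where $H_i$ is a distribution function with a smooth, compactly supported density. Because $K/t_0\to0$, this joins
smoothly to the constant values $x_i$ and $x_{i+1}$ on the adjacent gates for large $b$. Given a small tolerance
$\iota>0$, the densities are chosen as follows.
\begin{itemize}
\item[1)] If $x_i+d/2$ is not a bin edge, $H_i'$ differs from $e^{-s}\mathbf 1_{s>0}$ by less than $\iota$ in $L^1$ and
in $L^2$.
\item[2)] If $x_i+d/2$ is a bin edge, $H_i'$ is even and differs from $e^{-|s|}/2$ by less than $\iota$ in $L^1$ and in
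$L^\infty$.
\end{itemize}
In the second case $H_i'(0)>0$, so the bin edges have probability zero. If the origin of time is placed at $\sigma=0$, a
regular flight reads $\gamma(t)=x_i+d\,\tilde H(\pm t/K)$. Here $\tilde H(0)=H_i(0)$, and $\tilde H'\to H_i'$ uniformly,
with supports in a fixed compact set. For large $b$, every $\tilde H'$ therefore meets the same tolerance as $H_i'$.

We turn to the second moments. For the exponential density, direct integration gives
\begin{eqnarray}\label{hop2}
\int\big[\gamma(t+\tau)-\gamma(t)\big]^2dt=d^2\int_0^\tau\!\!\int_0^\tau\frac{e^{-|t-t'|/K}}{2K}\,dt\,dt'
=d^2\,r_1(\tau,K).
\end{eqnarray}
A perturbation $\varphi$ of the density obeys
$\|\varphi*\mathbf 1_{[0,s]}\|_{L^2}\le\min(s\|\varphi\|_{L^2},\sqrt s\,\|\varphi\|_{L^1})$. By Eq.~(\ref{r1_low}),
Eq.~(\ref{hop2}) thus holds on ramps of the first kind with a relative error $O(\iota)$, uniformly in $\tau$. On the
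ramps of the second kind, the same inequality bounds the integral by $O(d^2r_1)$. Their number is fixed, and each has
$d^2J_i=O(d)$. Equation~(\ref{single}) now yields
\begin{subequations}\label{second}
\begin{eqnarray}
\frac{S(\tau)}{\nu\,r_1(\tau,K)}&=&2d^2\sum_iJ_i+O(\iota+d)+o(1),\\
\frac{\av{\Delta X(\tau)^2\,\mathbf 1_B(X(0))}}{\nu\,r_1(\tau,K)}&=&2d^2\sum_{x_i\in B}J_i+O(\iota+d)+o(1),\\
\frac{2K}\nu\,\langle\dot X^2\rangle&=&2d^2\sum_iJ_i+O(\iota+d)+o(1).\label{second_v}
\end{eqnarray}
\end{subequations}
The constants in $O(\iota+d)$ are bounded along the sequence of grids. By Eq.~(\ref{chain}), the leading terms are
Riemann sums of $p_0D^{(2)}$. Equation~(\ref{single_v}) also gives $\langle\dot X^4\rangle=O(\nu/K^3)$ for a fixed grid
and tolerance. Hence $\F(0)=O(1/(\nu K))$, which is below $\theta^{-2}$ for large $b$.

The first moments are determined by the bin edges. For an edge $\hat x$, let
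\begin{eqnarray}
\Phi_{\hat x}(x,x'):=(x'-\hat x)_+-(x-\hat x)_+-(x'-x)\mathbf 1_{x>\hat x}.
\end{eqnarray}
This equals $|x'-\hat x|$ if $x$ and $x'$ lie on different sides of $\hat x$, and zero otherwise. At $x=X(0)$ and
$x'=X(\tau)$, the first two terms have equal averages by stationarity. For $B=(x_-,x_+]$ it follows that
\begin{eqnarray}
\av{\Delta X(\tau)\,\mathbf 1_B(X(0))}=\av{\Phi_{x_+}}-\av{\Phi_{x_-}}.
\end{eqnarray}
A regular flight contributes to $\av{\Phi_{\hat x}}$ only if it crosses $\hat x$, which happens at $t=0$. For the
two-sided exponential density, its contribution in either direction is
\begin{eqnarray}
\int_0^\tau|\gamma(t)-\hat x|\,dt=\frac d2\int_0^\tau(1-e^{-t/K})\,dt=\frac d2\,r_1(\tau,K).
\end{eqnarray}
The perturbation of the density changes this by at most $\iota\,dK\min(s,s^2)$ with $s=\tau/K$, which is again a relative
error $O(\iota)$. Since $dJ_i=(p_0D^{(2)})(\hat x)/2$ on this ramp, Eqs.~(\ref{single_inc}) and (\ref{flux}) give
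\begin{eqnarray}\label{first}
\frac{\av{\Delta X(\tau)\,\mathbf 1_B(X(0))}}{\nu\,r_1(\tau,K)}=\int_Bp_0D^{(1)}dx+O(\iota)+o(1).
\end{eqnarray}
The conditional moments follow on dividing by the probability of $B$, which tends to $\sum_{x_i\in B}p_i$. Subtracting
$[M^{(1)}]^2$ from the second moment has no effect at this order, because $\nu\,r_1\le\tau_{\max}\to0$.

Finally, $X$ stays within a distance $d$ of the grid point at which it was last at rest, as long as all flights are
regular. On a bounded interval of the original time, they are all regular with probability tending to one. We now let the
grid run through its sequence and let $\iota\to0$, both so slowly as $\theta\to0$ that all terms $o(1)$ still vanish.
This diagonal choice also preserves convergence in law, which is metrizable. Afterwards $\mu$ is chosen as described below
Eq.~(\ref{mu}).

The result for $S$ extends to arbitrarily small lags. In the original units, let $\tau<\tau_{\min}$ and take an integer
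$j$ with $\tau_{\min}\le j\tau\le2\tau_{\min}$. The triangle inequality gives
\begin{eqnarray}
\frac{S(j\tau)}{(j\tau)^2}\le\frac{S(\tau)}{\tau^2}\le\langle\dot X^2\rangle.
\end{eqnarray}
For lags up to $2\tau_{\min}$ one has $r_1(\tau,\theta')\sim\tau^2/(2\theta')$. By Eq.~(\ref{second}), both outer terms
are therefore asymptotic to $\av{g_0^2}_0/(2\theta')$. The results of this section are collected in the next statement.

\begin{theorem}\label{thm_mimic}
Let a reference process, a finite set of bins, and functions $K$ and $\tau_{\max}$ obeying Eq.~(\ref{range}) be given as
above, and let $\theta'=K\theta$. There are admissible systems with noise correlation time $\theta$ that have the
following properties as $\theta\to0$.
\begin{itemize}
\item[(i)] $X$ converges in law to the reference process, uniformly on bounded time intervals, and
$\av{X^2}\to\av{x^2}_0$. In particular, the autocovariance converges at every lag.
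\item[(ii)] $S(\tau)/r_1(\tau,\theta')\to\av{g_0^2}_0$, uniformly for $0<\tau\le\tau_{\max}$.
\item[(iii)] $M^{(k)}(\tau,B)/r_1(\tau,\theta')\to\av{D^{(k)}|B}_0$ for $k=1,2$ and each bin $B$, uniformly for
$\theta'/\ln(1/\theta)\le\tau\le\tau_{\max}$.
\item[(iv)] $\F(0)\le\theta^{-2}$.
\end{itemize}
\end{theorem}

\section{Consequences for parameter estimation}
\label{sec_est}

\noindent The upper limit on $K$ in Eq.~(\ref{range}) cannot be raised beyond the borderline order. Suppose that any
family of admissible systems has property (ii) with $\tau_{\max}/\theta'\to\infty$, and that its flatness is bounded by a
fixed power of $1/\theta$. Equation~(\ref{fit_Theta}) and Theorem~\ref{thm_upper} then imply
\begin{eqnarray}
\theta'/\theta\le\big(1+o(1)\big)\ln\ln(1/\theta).
\end{eqnarray}

Theorem~\ref{thm_mimic} can also be applied with the same $\theta'$ and two different constants $K$. The two families
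then have the same limit process and the same limits in (ii) and (iii), while their true correlation times differ by an
arbitrary factor. No rule that depends only on these leading-order statistics can locate $\theta$ within a fixed factor
for all admissible systems.

We illustrate this with the regression of \cite{lp}. It fits $S$ at the lags $j\,dt$, $1\le j\le N$, by a linear
combination of $r_1(\tau,\vartheta)$ and $r_i(\tau,\vartheta):=\tau^i/i!-\vartheta\,r_{i-1}(\tau,\vartheta)$, $i=2,3$.
The estimate $\theta^*$ is a value of $\vartheta\in[0,N\,dt]$ with the least squared residual. Let $N\ge4$ and
$dt/\theta'\ge1/N$ be fixed, and use the exact function $S$ of the systems in Theorem~\ref{thm_mimic}, with
$\tau_{\max}\ge N\,dt$. In units of $\theta'$, the normalized data converge to the values of $r_1(\tau,1)$.

For $0<\vartheta\ne1$, a nontrivial combination of $r_1(\tau,1)$ and the three regression functions is a nonzero element
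of the span of $1,\tau,\tau^2,\tau^3,e^{-\tau},e^{-\tau/\vartheta}$. By Rolle's theorem it has at most five real zeros,
counted with multiplicity. Two of them are at $\tau=0$, so it cannot vanish at four positive lags. For $\vartheta=0$ there
is one exponential less and at least a simple zero at the origin, with the same conclusion. The same count shows that the
three regression vectors are independent for $\vartheta=1$ as well. The residual is thus continuous in $\vartheta$ and in
the data, and for the limiting data it vanishes only at $\vartheta=1$. By compactness,
\begin{eqnarray}
\theta^*=\big(1+o(1)\big)\,K\theta,
\end{eqnarray}
while the relative residual of the fit tends to zero. This last statement concerns a fixed number of lags. We make no
claim about the regression on windows that grow relative to $\theta'$.

\section{Conclusions}

\noindent The crossover of the increments of a scalar process driven by Ornstein-Uhlenbeck noise has been examined
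without bounds on the derivatives of its coefficients. For every admissible system, the apparent correlation time and the
flatness give a lower bound for the true correlation time. The loss in this bound is an iterated logarithm of the
flatness, and both this order and its leading constant are optimal.

The identification of the crossover with $\theta$, on the other hand, needs the regularity assumed in \cite{lp}. It does
not follow from a separation of $\theta$ and the global time-scale, nor from a leading-order fit of the mean-square
increments and the binned conditional moments. Our examples have structure far below the bin width and move in rare
flights. Finer bins or fourth moments would reveal this, and they do not show that $\theta$ cannot be recovered from the
full law of $X$. They do suggest reporting the flatness of the increments together with an estimate of $\theta$.

Two questions remain open. One is the best value of $\Theta/\theta$ for moderate flatness, where the constant in
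Eq.~(\ref{upper}) dominates. The other is whether the shape $r_1$ can still be imitated when $K$ is a fixed multiple of
$\ln\ln(1/\theta)$.

\appendix

\section{Regularity and energy identities}
\label{app_reg}

\noindent The commutator of $\p_y$ with $v\p_x-y\p_y$ is $g\p_x-\p_y$. Together with $\p_y$ it spans the plane at every
point. By H\"ormander's theorem \cite{hormander}, the operators $L-\lambda$ and $\p_t-L$ and their adjoints are
hypoelliptic, i.e., distributional solutions with a smooth right-hand side are smooth. The system can also be steered
between any two states in any positive time, since a smooth path $x(t)$ is produced by $y=(\dot x-f)/g$. The support
theorem and the strong maximum principle \cite{stroock,bony} then imply that the stationary distribution is unique, hence
ergodic, and has a smooth, strictly positive density.

In particular, square integrable functions are locally integrable with respect to Lebesgue measure. The function $P_tx$
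solves $(\p_t-L)P_tx=0$ in the sense of distributions and is thus smooth for $t>0$. For $\tau_0>0$, this shows that
$\bar v=(P_{\tau_0}x-x)/\tau_0$ is smooth. The equations $L\bar x=\bar v$ and $(\lambda-L)u=\bar v$ then give the
smoothness of $\bar x$ and $u$. The comparison argument of Sec.~\ref{sec_upper} proves the monotonicity of $h$ on a set of
full measure, and by continuity it holds everywhere.

For a smooth $\varphi$ in the $L^2$-domain of $L$, the process $\varphi_t-\varphi_0-\int_0^t(L\varphi)_s\,ds$ is a square
integrable martingale. By It\^o's formula it equals $\sqrt2\int_0^t(\p_y\varphi)_s\,dW$, so its variance is
$2t\|\p_y\varphi\|^2$. For small $t$, this variance is also
$\|\varphi_t-\varphi_0\|^2+o(t)=-2t\av{\varphi L\varphi}+o(t)$. This proves Eq.~(\ref{energy}).

The quadratic form $\mathcal E(\varphi):=-\av{\varphi L\varphi}$ is nonnegative and therefore convex. For $\varphi$ in
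the domain of $L$ and $\tau_0>0$,
\begin{eqnarray}
\mathcal E\Big(\frac1{\tau_0}\int_0^{\tau_0}P_t\varphi\,dt\Big)\le\frac1{\tau_0}\int_0^{\tau_0}\mathcal E(P_t\varphi)\,dt
=\frac{\|\varphi\|^2-\|P_{\tau_0}\varphi\|^2}{2\tau_0}.
\end{eqnarray}
The first and the last expression are continuous in $\varphi\in L^2$, so the inequality between them extends to
$\varphi=x$. The last numerator is then the mean conditional variance of $X(\tau_0)$ given the initial state. It is at most
$\av{\Delta X(\tau_0)^2}=\tau_0^2$, which proves Eq.~(\ref{xbar}). For $\tau_0=0$, that equation follows from $\p_yx=0$.

\section{Waiting periods and flights}
\label{app_flights}

\noindent We use two elementary properties of the process $Y$ of Eq.~(\ref{scaled}). If it starts in $[-1,1]$, the
Gaussian tail bound for its maximum on unit intervals gives
\begin{eqnarray}\label{gauss}
P\Big(\max_{0\le t\le b}|Y(t)|>\ln b\Big)=O(b^{-\infty}).
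\end{eqnarray}
If it starts at $y$, it has no zero in $[0,t]$ with probability at most $|y|/\sqrt{e^{2t}-1}$, because $e^tY(t)$ is a
Brownian motion in the time $e^{2t}-1$. For $|Y(0)|\le b+1$, it thus has a zero in $[b/2,b]$ with probability
$1-O(b^{-\infty})$. All estimates below are conditional on the past and uniform in the position within the well.

Consider a waiting period in well $i$. It depends on $Y$ only. Loops are independent and identically distributed, and
their duration has finite variance. A loop reaches $\pm b_i^\pm$ with probability $m_0\nu q_i^\pm$, and it cannot reach
both levels. The number of loops up to the first success is therefore geometric with mean $1/(m_0\nu q_i)$. The direction
is independent of the preceding loops and equals $\pm$ with probability $q_i^\pm/q_i$. By the Cauchy-Schwarz inequality,
the successful loop has a mean duration $O(\nu^{-1/2})$. Wald's identity and the law of large numbers now show that $\nu$
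times the waiting time converges in law, together with its mean, to an exponential variable of rate $q_i$, independent of
the direction. By Eq.~(\ref{gauss}), the waiting time is less than $b$ with probability $O(b^{-\infty})$.

Next, consider a flight to the right; the other direction is symmetric. Starting at $b_i^+$, the process $Y$ almost surely
exceeds this level immediately. Hence there is a number $\kappa=\kappa(b)>0$ for which the following has probability at
least $1-e^{-b}$: before time one, and before leaving $[b-1,b+1]$, the process stays above $b_i^++\kappa$ during an
interval of length $\kappa$. In gate $i$ we have $F\ge-b_i^+$, so $\dot Z\ge\kappa$ there during this interval. The time
needed to reach the ramp is then at most $\eps/\kappa+\eps^2$, where the second term accounts for the half-line in
gate~$1$. We choose $\eps$ so small that this is less than $\kappa$, for all gates and both directions. On the above
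event, $Z$ cannot leave the gate to the left, and it reaches the ramp with $|Y-b|\le1$.

We restart the clock at this moment. By Eq.~(\ref{gauss}), we may assume $|Y(t)-be^{-t}|\le\ln b$ for $t\le b$. On the
ramp, the difference $\rho:=Z-z_i-\zeta$ solves $\dot\rho=\beta\rho+Y-be^{-t}$ with $\rho(0)=0$. Thus
\begin{eqnarray}
|\rho|+|\dot\rho|\le(2+1/\beta)\,e^{\beta t}\ln b=O(1/\ln b)\,\zeta'(t),
\end{eqnarray}
where we used $\zeta'\ge\beta\delta e^{\beta t}$. Since $|\zeta''|\le\zeta'$, it follows that $Z-z_i=\zeta(t')$ with
$t'=t+O(1/\ln b)$, and that $\dot Z=[1+O(1/\ln b)]\,\zeta'(t')$. This is Eq.~(\ref{regular}).

The ramp is left when $\zeta(t')=a$, which implies $a\le\delta e^{\beta t'}\le a+b$. At this time $t=O(\ln b)$ and,
because $\beta\le1$, also $be^{-t}=O(\delta)$. From then until time $b$ we have $|Y|<\beta a/2$. Under this condition, a
point in a gate reaches the well within unit time and stays there. The flight therefore ends no later than the first zero
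of $Y$ in $[b/2,b]$. Altogether, it is regular with probability $1-O(b^{-\infty})$.

It remains to bound the duration $\Lambda$ of an arbitrary flight. Start from $Y=0$ and any value of $Z$. If $Z$ is on a
ramp, the solution of the linear equation at time $b/4$ is Gaussian with a standard deviation of order $e^{\beta b/4}$.
So $Z$ has reached a gate by then with probability $1-o(1)$. If, in addition, $|Y|\le\ln b$ on $[0,b]$ and $Y$ has a zero
in $[b/2,b]$, the system comes to rest by time $b$. Such a trial thus succeeds with probability at least $1/2$. After a
failure, a new trial starts at the first zero of $Y$ after time $b$. The length of a trial has a conditional second moment
$O(b^2)$, and so has the time from the start of the flight to the first zero of $Y$. Summing with Minkowski's inequality,
and then applying the Cauchy-Schwarz inequality, we obtain
\begin{eqnarray}\label{duration}
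\av{\Lambda^2}=O(b^2),\qquad \av{\Lambda\,\mathbf 1_{\rm irregular}}=O(b^{-\infty}),
\end{eqnarray}
where the averages are taken over flights. The trials also show that the system comes to rest from every initial state.

\section{Stationary averages}
\label{app_averages}

\noindent In the stationary state, the flights form a stationary marked point process. We use Campbell's formula, by
which the mean of a sum over flights equals their rate times the mean time integral for a single flight, and the
corresponding inversion formula \cite{baccelli}.

Let $\nu\alpha_i$ be the rate of flights that start in well $i$. Waiting periods and flights fill the time axis, so
Appendix~\ref{app_flights} gives $\sum_i\alpha_i(1/q_i+o(1))=1$. Flights end in well $j$ as often as they start there.
Hence $\alpha_j=\sum_i\alpha_i\Pi_{ij}$, where the mean transition probabilities $\Pi_{ij}$ converge to those of the
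embedded birth-death chain. The limiting equations have the unique solution $\alpha_i=p_iq_i$. This yields the rates
$\nu(J_i+o(1))$ of regular flights.

On the time scale $1/\nu$, flights have vanishing duration and waiting times become exponential. Since their means
converge as well, the inversion formula shows that time zero falls into a waiting period in well $i$ with probability
$p_i+o(1)$, and that the remaining wait is asymptotically exponential. The convergence to the stationary chain follows.

For Eq.~(\ref{single_v}), note that $\dot X$ vanishes outside the ramps and that $|\dot X|\le(b+|Y|)\sup\phi'$ on them.
Regular flights give the main term. By Eq.~(\ref{duration}), irregular flights occupy a fraction $\nu\,O(b^{-\infty})$ of
the time. While $|Y|\le2b$, their velocity is bounded by a power of $b$. The times with $|Y|>2b$ contribute $O(e^{-b^2})$,
which is also $\nu\,O(b^{-\infty})$.

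For Eq.~(\ref{single_inc}), let $\mathcal N$ be the number of irregular flights that meet $[0,\tau]$ plus the number of
waiting periods contained in $[0,\tau]$. Compare $\Phi(X(0),X(\tau))$ with the sum of $\Phi(\gamma(0),\gamma(\tau))$ over
all regular flights, each placed at its actual time. The mean of this sum is the main term of Eq.~(\ref{single_inc}). At
most $\mathcal N+1$ flights meet $[0,\tau]$, and only these contribute. For $\mathcal N=0$ the two quantities agree, and
otherwise they differ by at most $3\mathcal N\sup|\Phi|$. By Campbell's formula and Eq.~(\ref{duration}),
\begin{eqnarray}
\av{\mathcal N}\le\nu(1+\tau)\,O(b^{-\infty})+O(\nu\tau)\max_iP(\text{waiting time in well $i$}\le\tau).
\end{eqnarray}
According to Appendix~\ref{app_flights}, the last probability is $O(b^{-\infty})$ for $\tau\le b$ and $o(1)$ for
$\tau\le\tau_1$. This gives the stated errors.

\end{document}
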